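# Steady State and Rank Collapse of the Randomly Initialized Fast Data Projection Method in the Large-Rank Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Fast Data Projection Method (FDPM) replaces exact orthonormalization by one Householder reflection and a normalization of the columns. We ask what basis it produces when it tracks a noise subspace of large rank L. The data are Gaussian and consist of white noise and finitely many signals of fixed power. The rank is proportional to the data length, the normalized step size is fixed in (0,1), and L tends to infinity before the number of iterations per column does. From a random start, or from any delocalized, nondegenerate start whose orthonormality error exceeds an explicit level, we prove that orthonormality is not regained for any step size. Instead, the singular values of the basis converge to a law that is independent of the start and whose transform we find in closed form. This law has a sharp transition. When the whole noise subspace is tracked, a positive fraction of the singular values decays exponentially to zero exactly when the step exceeds a critical value of about 0.4017. We determine this fraction, which approaches 28.5% as the step approaches one, and the distribution of the decay rates.**

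***Index Terms*—Data projection method, noise subspace, numerical stability, random matrices, rank collapse.**

## I. Introduction

Fast subspace trackers give up exact orthonormalization and rely on the adaptation to correct the basis. Their stability analysis usually asks whether a small orthonormality error grows or decays. We ask instead where the basis ends up when the correction is too weak, and we answer this for the FDPM of Doukopoulos and Moustakides [1]. FDPM cannot blow up, since its columns have unit length. They may, however, become nearly dependent.

### A. Problem Definition

Given $\mathbf y_n\in\mathbb R^N$, the noise subspace version of FDPM updates an $N\times L$ matrix by

$$\mathbf U_n=\operatorname{normalize}\{(\mathbf I-\mu\mathbf y_n\mathbf y_n^\top)\mathbf U_{n-1}\mathbf H_n\},\qquad \mu=\bar\mu/\|\mathbf y_n\|^2. \tag{1}$$

Here $\mathbf H_n$ is the reflection exchanging $\mathbf e_1$ and $\mathbf r_n/\|\mathbf r_n\|$, where $\mathbf r_n=\mathbf U_{n-1}^\top\mathbf y_n$, and "normalize" scales each column to unit length.

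Let $\hat\nu_n$ be the empirical eigenvalue distribution of $\mathbf G_n=\mathbf U_n^\top\mathbf U_n$. Its mean is one, and its variance $\|\mathbf G_n-\mathbf I\|_{\rm F}^2/L$ is the orthonormality error per column. Our problem is the following.

> For a fixed step size and a large rank, find the steady state of $\hat\nu_n$.

We make three assumptions throughout.

**A1)** The $\mathbf y_n$ are independent, zero-mean Gaussian vectors with covariance $\mathbf R=\mathbf I+\sum_{i=1}^{L_{\rm s}}\theta_i\mathbf s_i\mathbf s_i^\top$. The $\mathbf s_i$ are orthonormal, and $L_{\rm s}$ and $\theta_i>0$ are fixed.

**A2)** $L\to\infty$ with $L\le N$ and $L/N\to\alpha\in(0,1]$, while $\bar\mu\in(0,1)$ is fixed. We put

$$\gamma=\alpha\bar\mu(2-\bar\mu)\in(0,1). \tag{2}$$

The whole noise subspace corresponds to $\alpha=1$.

**A3)** $\mathbf U_0$ has unit columns, is independent of the data, and satisfies $\|\mathbf G_0\|\le K_0$ with probability tending to one. There is a law $\nu_0$, with no atom at zero and *variance greater than $\gamma$*, such that for every $k\ge0$, in probability,

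$$\max_j\Big|(\mathbf G_0^k)_{jj}-\int\lambda^kd\nu_0\Big|\to0,\qquad \max_{i,j}\big|(\mathbf G_0^k\mathbf U_0^\top\mathbf s_i)_j\big|\to0. \tag{3}$$

*Remark 1:* Independent, uniformly distributed unit columns satisfy A3 for every $\bar\mu$. Such a matrix is within $o(1)$ in norm of a Gaussian one, for which (3) follows from rotation invariance and concentration on the sphere. The law $\nu_0$ is then the Marchenko–Pastur law [2], whose variance is $\alpha>\gamma$.

### B. Literature Review

FDPM is an $O(NL)$ implementation of the Data Projection Method (DPM) [3]. One of its design requirements, R2 in [1], is that it should converge to an orthonormal matrix from a nonorthonormal start. Theorem 3 of [1] supports this by a local analysis at fixed $L$, in which terms of order $\mu$ are dropped. Our results do not contradict that analysis. They show that its conclusion is not uniform in the rank.

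Other stabilized trackers include FOOJA [4], the stable YAST algorithm [5], and the DPM variant of [6]. For methods of DPM type, Cheng *et al.* [7] recommend the bound $\bar\mu\le1$ to prevent overshoot. The collapse that we find occurs well inside this range. We know of no earlier determination of a nonorthonormal steady-state spectrum, or of a collapse threshold, for these trackers.

High-dimensional limits of subspace trackers were obtained in [8] for fixed rank, where a finite system of differential equations suffices. Random orthogonalization procedures acting on unit vectors are studied in [9], [10]. In these procedures, no data update works against the orthogonalization.

Our change of variables is a form of Voiculescu's S-transform [11], whose connection with Lyapunov exponents is described in [12]. Related transform equations are known for Gaussian matrix products [13] and for the matrix Kesten recursion [14]. Two features distinguish our problem. The normalization in (1) is not rotation invariant. Also, the coefficients of the limit equation depend on its own solution, so convergence to a stationary solution needs a separate argument.

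## II. FDPM in the Large-Rank Limit

### A. Recursion for the Gram Matrix

Write $\mathbf G=\mathbf G_{n-1}$ and $\mathcal E=\mathbf G-\mathbf I$, and drop the index from $\mathbf y_n,\mathbf r_n,\mathbf H_n$. Define

$$\mathbf h=\frac{\mathbf r}{\|\mathbf r\|},\qquad \tilde\gamma=\bar\mu(2-\bar\mu)\frac{\|\mathbf r\|^2}{\|\mathbf y\|^2},\qquad \sigma=(\mathbf h^\top\mathbf G\mathbf h-\tilde\gamma)^{-1/2}.$$

Then $\mathbf H=\mathbf I-(\mathbf h-\mathbf e_1)(\mathbf h-\mathbf e_1)^\top/(1-h_1)$, and the Gram matrix before normalization is $\mathbf H(\mathbf G-\tilde\gamma\mathbf h\mathbf h^\top)\mathbf H$. Normalization multiplies the first column by $\sigma$ and column $j\ge2$ by $(1+d_j)^{-1/2}$, where $d_j=(\mathbf H\mathcal E\mathbf H)_{jj}$. With $\mathbf P=\mathbf I+(\sigma-1)\mathbf h\mathbf h^\top$ and $\mathbf D=\operatorname{diag}\{0,d_2,\dots,d_L\}$, we have exactly

$$\mathbf G_n=(\mathbf I+\mathbf D)^{-1/2}\mathbf H\hat{\mathbf G}\mathbf H(\mathbf I+\mathbf D)^{-1/2},\qquad \hat{\mathbf G}=\mathbf P(\mathbf G-\tilde\gamma\mathbf h\mathbf h^\top)\mathbf P. \tag{4}$$

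### B. The Limit Equation

For a law $\nu$ of mean one on $[0,\infty)$, let

$$m=\int(\lambda-1)^2d\nu,\qquad b=m-\gamma,\qquad q=\int\lambda^3d\nu,$$

$$\Psi(\zeta)=\int\log(1+\lambda/\zeta)\,d\nu,\qquad p(\zeta)=-\zeta\Psi'(\zeta)=\int\frac{\lambda}{\lambda+\zeta}\,d\nu .$$

*Theorem 1:* Under A1–A3 there is a unique weakly continuous family $(\nu_t)_{t\ge0}$ of such laws that starts at $\nu_0$, has bounded supports on bounded time intervals, has $b(t)>0$, and satisfies

$$\partial_t\Psi=mp+\log\frac{1-\gamma p+b\zeta p}{1+b},\qquad\zeta>0. \tag{5}$$

For every $t$, $\hat\nu_{\lfloor tL\rfloor}\to\nu_t$ in probability, weakly and in all moments.

*Proof:* See Appendix I. ∎

It is convenient to take $p$ as the independent variable and to set

$$v=\zeta p,\qquad u=1-\gamma p.$$

The function $v(p)$ determines $\nu$. In terms of the S-transform, it equals $(1-p)/S(-p)$.

*Lemma 1:* On any time interval, consider a solution of (5) with the properties listed in Theorem 1 and with $\nu_0(\{0\})=0$. Then $v(p,t)$ is positive and analytic for $0\le p<1$, and its $p$-derivatives are $C^1$ in $t$. Moreover, $v(0,t)=1$, the ratio $v/(1-p)$ is nonincreasing in $p$, and

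$$\partial_t\log v=m+\partial_p\log(u+bv), \tag{6}$$

$$\frac{dm}{dt}=m^2-\frac{2b}{1+b}\big[q-(1+m)^2\big]. \tag{7}$$

*Proof:* The right side of (5) is bounded in $\zeta>0$, whereas $\Psi/\log(1/\zeta)\to1-\nu_t(\{0\})$ as $\zeta\downarrow0$. Hence no atom forms at zero in finite time. The map $1/\zeta\mapsto p$ is therefore an analytic bijection of $[0,\infty)$ onto $[0,1)$ with positive derivative, which gives the regularity.

The ratio $v/(1-p)$ is the mean of $\lambda$ under the weight $1/(\lambda+\zeta)$, and this mean is nondecreasing in $\zeta$.

The $p$-derivative of $\Psi+p\log\zeta$ is $\log\zeta$, and its time derivative at fixed $p$ is the right side of (5). This gives (6). Inserting

$$v=1-(1+m)p+[q-(1+m)^2]p^2+O(p^3)$$

into (6) and comparing the coefficients of $p$ gives (7). ∎

## III. Steady State and Rank Collapse

### A. The Stationary Profiles

For $M>\gamma$ and $B=M-\gamma$, the stationary solution of (6) with $m=M$ and $v(0)=1$ is

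$$v_M(p)=\frac{(1+B)e^{-Mp}-(1-\gamma p)}{B}. \tag{8}$$

It is nonnegative on $[0,1]$ exactly when

$$\log(1+B)\ge\max_{0\le p\le1}\{Mp+\log u\}. \tag{9}$$

The maximum is attained only at $p_M=\min\{1,\,1/\gamma-1/M\}$.

Let $x_{\rm c}\approx1.7933$ be the positive root of $e^x=1+x+x^2$, and put

$$\gamma_{\rm c}=\frac{x_{\rm c}}{1+x_{\rm c}}\approx0.6420.$$

*Lemma 2:* There is a largest $M$ satisfying (9), denoted $m_\star$. It exceeds $2\gamma$, and $v_M>0$ on $[0,1]$ for $\gamma<M<m_\star$. The function $v_{m_\star}$ decreases to zero on $[0,\rho_\star]$, where $\rho_\star=p_{m_\star}$. Furthermore, $m_\star$ is the unique root greater than $\gamma$ of the applicable equation below:

$$\begin{aligned}
e^{m}&=1+\frac{m}{1-\gamma}, &&\text{with }\rho_\star=1, &&\text{if }\gamma\le\gamma_{\rm c};\\
\gamma e^{m/\gamma-1}&=m(1+m-\gamma), &&\text{with }\rho_\star=\frac1\gamma-\frac1{m_\star}<1, &&\text{if }\gamma>\gamma_{\rm c}.
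\end{aligned} \tag{10}$$

*Proof:* We have $-v_M'=Mv_M+1-\gamma pM/B$. If $M<M'$, the difference $w=v_M-v_{M'}$ satisfies $w(0)=0$ and

$$w'+Mw=(M'-M)v_{M'}+\gamma p\,(M/B-M'/B').$$

Thus $v_{M'}\ge0$ implies $v_M>0$. Also $v_{2\gamma}>0$, because $(1+x)e^{-2x}>1-x$ for $0<x<1$, while $v_M(1)<0$ for large $M$. So $m_\star$ exists, exceeds $2\gamma$, and gives equality in (9). Convexity of $v_{m_\star}$ gives its monotonicity.

Put $x=\gamma/(1-\gamma)$, so that $p_x=1$. Then

$$\rho_\star=1\iff m_\star\ge x\iff v_x(1)\ge0\iff e^x\le1+x+x^2.$$

Equality in (9) now gives (10). The first root is unique because $(e^m-1)/m$ increases. With $z=m/\gamma-1$, the second equation reads $(e^z-1)/z-\gamma z=1+\gamma$. Its left side is convex and equals one at zero, so this root is also unique. ∎

### B. Convergence

Among the profiles (8), the algorithm always selects the same one.

*Theorem 2:* Under A1–A3, as $t\to\infty$ we have $m(t)\to m_\star$ and $\nu_t\to\nu_\star$ weakly. The law $\nu_\star$ depends only on $\gamma$ and is characterized by

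$$\int\frac{\lambda}{\lambda+\zeta}\,d\nu_\star=p\qquad\text{at}\quad\zeta=\frac{v_{m_\star}(p)}p,\quad 0<p<\rho_\star. \tag{11}$$

In particular, with the inner limit taken in probability,

$$\lim_{t\to\infty}\lim_{L\to\infty}\frac1L\big\|\mathbf G_{\lfloor tL\rfloor}-\mathbf I\big\|_{\rm F}^2=m_\star>2\gamma. \tag{12}$$

*Proof:* See Appendix II. ∎

Requirement R2 therefore fails in this limit for every step size. The error also affects the estimated projector. By the Hoffman–Wielandt inequality, the Frobenius distance from $\mathbf U_n\mathbf U_n^\top$ to any orthogonal projector of rank $L$ is at least $\|\mathbf G_n-\mathbf I\|_{\rm F}$.

### C. The Collapse Transition

*Theorem 3:* Under A1–A3, $\nu_\star(\{0\})=1-\rho_\star$, which is positive if and only if $\gamma>\gamma_{\rm c}$. For every $\kappa>0$,

$$\lim_{t\to\infty}\nu_t\big([0,e^{-\kappa t}]\big)=\max\Big\{0,\;1-\frac1\gamma+\frac1{m_\star+\kappa}\Big\}. \tag{13}$$

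If $\gamma<\gamma_{\rm c}$, the support of $\nu_\star$ is bounded away from zero, and

$$\int\lambda^{-1}d\nu_\star=\frac{m_\star-\gamma}{(1-\gamma)m_\star-\gamma}. \tag{14}$$

*Proof:* See Appendix III. ∎

*Remark 2:* Formula (13) has a simple reading. The data updates shrink the eigenvalue at relative position $p$, counted from the top, at rate $\gamma/(1-\gamma p)$. Column normalization inflates all small eigenvalues at the common rate $m_\star$. The directions for which the first rate is larger collapse.

*Remark 3:* Since $\bar\mu<1$, a full-rank start keeps full rank in exact arithmetic, and its span follows DPM. What collapses is the numerical rank. If $\gamma>\gamma_{\rm c}$, then for any fixed tolerance and all large fixed $t$, about $(1-\rho_\star)L$ singular values of $\mathbf U_{\lfloor tL\rfloor}$, or more, lie below that tolerance with probability tending to one.

## IV. Numerical Values

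For the whole noise subspace, the critical step is

$$\bar\mu_{\rm c}=1-(1+x_{\rm c})^{-1/2}\approx0.4017.$$

Table I evaluates (10); its entries are not simulation results. For small steps, $m_\star=4\alpha\bar\mu+O(\bar\mu^2)$. If $\alpha\le\gamma_{\rm c}$, the collapsed fraction is zero for every step in $(0,1)$.

**TABLE I. Steady state for $\alpha=1$**

| $\bar\mu$ | $\gamma$ | Error per column $m_\star$ | Collapsed fraction |
|---|---|---|---|
| 0.01 | 0.0199 | 0.040 | 0 |
| 0.1 | 0.19 | 0.408 | 0 |
| 0.3 | 0.51 | 1.290 | 0 |
| $\bar\mu_{\rm c}$ | 0.642 | 1.793 | 0 |
| 0.5 | 0.75 | 2.280 | 10.5% |
| 0.7 | 0.91 | 3.054 | 22.8% |
| $\to1$ | $\to1$ | 3.513 | 28.5% |

## V. Conclusion

Under A1–A3, FDPM settles on a nonorthonormal basis with an explicit spectrum. Above a sharp threshold, a definite fraction of its singular values vanishes exponentially.

Three questions remain open. We do not treat starts whose error per column is at most $\gamma$, and in particular errors caused by roundoff alone. We let $L$ grow before $t$, so the results say nothing about $o(L)$ exceptional singular values or about infinite time at fixed $L$. Finally, signals whose total power is comparable to $N$ lie outside A1.

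## Appendix I: Proof of Theorem 1

Fix $T$ and consider $n\le TL$. Until limits are taken, $\gamma$ stands for $\bar\mu(2-\bar\mu)L/N$. Put $\mathbf Q=(\zeta\mathbf I+\mathbf G)^{-1}$, and let $\mathbf f=\mathbf U^\top\mathbf s$, where $\mathbf s$ is any signal vector. Let $\eta_n(\varrho)$ be the largest value at time $n$ of

$$|Q_{jj}-Q_{j'j'}|\quad\text{and}\quad|(\mathbf Q\mathbf f)_j|$$

over $|\zeta|=\varrho$, over $j,j'\ge2$, and over the signal vectors.

Stop the process at the first time $\tau$ at which

$$q>q_1,\qquad b<b_1,\qquad\|\mathbf G\|>K,\qquad\text{or}\qquad\eta(K_1)>\eta_1. \tag{15}$$

The constants will be chosen in the order $q_1,b_1,K,K_1,\eta_1$, with $K_1$ large in terms of $K$. We take $K_1\le|\zeta|\le2K_1$. The symbol $\tilde O(x)$ denotes a bound $x(\log L)^C$, uniform in the indices and in $\zeta$.

### A. One Iteration

Given the past, $\mathbf w=\mathbf r/\sqrt L$ is centered Gaussian with covariance

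$$\frac1L\Big(\mathbf G+\sum_i\theta_i\mathbf f_i\mathbf f_i^\top\Big)\preceq\frac{\|\mathbf R\|}{L}\mathbf G. \tag{16}$$

Gaussian concentration gives an event of conditional probability at least $1-L^{-10}$ on which, for all $j$ and $0\le k\le L$,

$$(\mathbf G^k\mathbf w)_j,\qquad\mathbf w^\top\mathbf G^k\mathbf f,\qquad\mathbf w^\top\mathbf G^k\mathbf w-L^{-1}\operatorname{tr}\mathbf G^{k+1}$$

are $K^k\tilde O(L^{-1/2})$, while $\mathbf y^\top\mathbf s=\tilde O(1)$ and $\|\mathbf y\|^2/N=1+\tilde O(L^{-1/2})$. Neumann series extend these bounds to $\mathbf Q$, $\mathbf G\mathbf Q$ and $\mathbf G^2\mathbf Q$.

We discard the paths on which one of these events fails; their probability is $o(1)$. Below, $\mathbb E$ is conditional expectation restricted to the good event. The restriction changes the Gaussian means used below by $O(L^{-4})$.

On this event $\|\mathbf w\|=1+\tilde O(L^{-1/2})$, $\tilde\gamma=\gamma+\tilde O(L^{-1/2})$, and $\sigma^{-2}=1+b+\tilde O(L^{-1/2})$. In particular $\sigma\le1$. With $\mathbf V=[\mathbf h\ \ \mathbf G\mathbf h]$, the matrix inversion lemma gives

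$$\hat{\mathbf Q}:=(\zeta\mathbf I+\hat{\mathbf G})^{-1}=\mathbf Q-\mathbf Q\mathbf V\boldsymbol\Gamma\mathbf V^\top\mathbf Q.$$

For large $K_1$, the $2\times2$ matrix $\boldsymbol\Gamma$ is bounded and lies within $\tilde O(L^{-1/2})$ of a matrix determined by the past. Also

$$\mathbf f_n=(\mathbf I+\mathbf D)^{-1/2}\mathbf H\hat{\mathbf f},\qquad \hat{\mathbf f}=\mathbf f+\chi\mathbf h,$$

where $\chi=(\sigma-1)\mathbf h^\top\mathbf f-\sigma\mu\|\mathbf r\|\mathbf y^\top\mathbf s=\tilde O(L^{-1/2})$.

The formula for $\mathbf H$ gives $|d_j|\le C|h_j|$. Since $\mathbf H\mathbf e_1=\mathbf h$, it follows that after any iteration

$$\mathcal E_{j1},\quad Q_{j1},\quad(\mathbf Q\mathbf f)_1=\tilde O(L^{-1/2}),\qquad j\ge2. \tag{17}$$

The first iteration changes $\eta$ and $\Psi$ by $o(1)$ and leaves $\|\mathbf G_1\|\le2K_0$, so we may assume (17) from now on. Expanding $(\mathbf H\mathcal E\mathbf H)_{jj}$ then yields

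$$d_j=-2w_j(\mathcal E\mathbf w)_j+2w_j\mathcal E_{j1}+mw_j^2+\tilde O(L^{-3/2})=\tilde O(L^{-1}). \tag{18}$$

By Cauchy's formula, $(\mathcal E\mathbf G)_{jj}-m$ and $f_j$ are $O(\eta+1/L)$. Hence (16) gives

$$\mathbb E\,d_j=-m/L+O(\eta/L)+\tilde O(L^{-3/2}). \tag{19}$$

### B. The Columns Remain Alike

Up to errors $\tilde O(L^{-3/2})$, (4) shows that the increment of $Q_{jj}$ is

$$-(\mathbf Q\mathbf V\boldsymbol\Gamma\mathbf V^\top\mathbf Q)_{jj}-2h_j(\hat{\mathbf Q}\mathbf h)_j+2h_jQ_{j1}+h_j^2(\mathbf h^\top\hat{\mathbf Q}\mathbf h+Q_{11})+(\mathbf Q\mathbf D\mathbf G\mathbf Q)_{jj},$$

and that the increment of $(\mathbf Q\mathbf f)_j$ is

$$\begin{aligned}&-(\mathbf Q\mathbf V\boldsymbol\Gamma\mathbf V^\top\mathbf Q\mathbf f)_j+\chi(\hat{\mathbf Q}\mathbf h)_j-h_j\big[\mathbf h^\top\hat{\mathbf Q}\hat{\mathbf f}-(\mathbf Q\mathbf f)_1\big]\\&\quad+\tfrac12\big(\mathbf Q(\mathbf D\mathbf G+\mathbf G\mathbf D)\mathbf Q\mathbf f-\mathbf Q\mathbf D\mathbf f\big)_j.\end{aligned}$$

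Both increments are $\tilde O(1/L)$.

Let $\phi,\phi'$ range over $\{\mathbf I,\mathbf Q,\mathbf G\mathbf Q\}$. To the same accuracy, the terms without $\mathbf D$ are linear combinations of products of $(\phi\mathbf w)_j$ with one of

$$(\phi'\mathbf w)_j,\qquad\mathbf w^\top\phi'\mathbf f,\qquad\mathbf y^\top\mathbf s/\sqrt L,\qquad\text{a quantity in (17)}.$$

The coefficients are bounded, determined by the past, and independent of $j$. The first type occurs only in the increment of $Q_{jj}$. Up to $O(\eta/L)$, the four means are $(\phi\mathbf G\phi')_{jj}/L$, $(\phi\mathbf G\phi'\mathbf f)_j/L$, zero and zero. In the means of the remaining terms, (17) and (19) allow us to replace $\mathbf D$ by $-m\mathbf I/L$, with error $O(\eta/L)+\tilde O(L^{-3/2})$.

Every resulting function of $\mathbf G$ is a linear combination of $\mathbf I$, $\mathbf G$, $\mathbf Q$ and $\mathbf Q^2=-\partial_\zeta\mathbf Q$, with coefficients polynomial in $\zeta$. Since $G_{jj}=1$, Cauchy's estimate bounds the drifts of $Q_{jj}-Q_{j'j'}$ and $(\mathbf Q\mathbf f)_j$ on $|\zeta|=\varrho$ by

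$$\frac{C\eta(\varrho')}{(\varrho-\varrho')L}+\tilde O(L^{-3/2}),\qquad\varrho'<\varrho.$$

Azuma's inequality, with a union bound over the indices and a net in $\zeta$, makes the martingale parts $o(1)$. Thus, with probability tending to one, for $n_0\le n\le\tau$,

$$\eta_n(\varrho)\le\eta_{n_0}(\varrho)+\frac{C}{(\varrho-\varrho')L}\sum_{l=n_0}^{n-1}\eta_l(\varrho')+o(1). \tag{20}$$

We now apply Ovsyannikov's iteration [15]. Suppose $\eta_{n_0}(K_1)\to0$, and iterate (20) $k$ times through radii spaced by $K_1/k$. For $n-n_0\le t_0L$ this gives

$$\eta_n(2K_1)\le o(1)+C\frac{(Ckt_0/K_1)^k}{k!}\le o(1)+C(eCt_0/K_1)^k.$$

Take $t_0=K_1/(3C)$, and let first $L$ and then $k$ tend to infinity. We obtain $\eta_n(2K_1)\to0$. The $k$th Laurent coefficients therefore tend to zero. As they are $O(K^k)$, also $\eta_n(K_1)\to0$.

Starting from (3) and repeating finitely often, we conclude that $\max_{n\le\tau}\eta_n(K_1)\to0$ in probability.

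### C. The Norm Remains Bounded

The Lieb–Thirring inequality [16] states that $\operatorname{tr}(\mathbf B\mathbf A\mathbf B)^k\le\operatorname{tr}(\mathbf B^{2k}\mathbf A^k)$ for $\mathbf A,\mathbf B\succeq0$ and integer $k\ge1$. Since $\tilde\gamma\ge0$ and $\sigma\le1$, it gives, for $k\le\lceil\log L\rceil$,

$$\operatorname{tr}\mathbf G_n^k\le\operatorname{tr}\big[(\mathbf I+\mathbf D)^{-k}\mathbf H\mathbf G^k\mathbf H\big]=\operatorname{tr}\big[(\mathbf I-k\mathbf H\mathbf D\mathbf H+\tilde O(L^{-2}))\mathbf G^k\big]. \tag{21}$$

For small $\eta_1$, (19) gives $\|\mathbb E\mathbf D\|\le(m+1)/L\le q_1/L$. Moreover, $\|\mathbf H\mathbf D\mathbf H-\mathbf D\|\le C\|\mathbf D\mathbf h\|$ with an absolute constant. By (16), (18) and Gaussian moment bounds,

$$\mathbb E\|\mathbf D\mathbf h\|^2\le\frac{C}{L^2}\Big(\frac{\operatorname{tr}(\mathcal E\mathbf G\mathcal E)}L+\|\mathcal E\mathbf e_1\|^2+m^2+1\Big),$$

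where $C$ depends only on $\|\mathbf R\|$. The first term in parentheses is at most $q_1$. The second is at most $2q_1$, because it is bounded by $(1+o(1))\|\mathbf G\mathbf h\|^2$ evaluated at the preceding iteration. Consequently,

$$\mathbb E\operatorname{tr}\mathbf G_n^k\le(1+C_1k/L)\operatorname{tr}\mathbf G^k,$$

where $C_1$ depends on $q_1$ and $\|\mathbf R\|$ but not on $K$.

Take $k=\lceil\log L\rceil$ and $K=2K_0e^{C_1T+2}$. By the supermartingale maximal inequality, the probability of stopping through the norm condition is at most $Le^{-2k}+o(1)\to0$.

### D. Passage to the Limit

The matrix $\hat{\mathbf G}$ is similar to $\mathbf G+[(\sigma^2-1)\mathbf G-\tilde\gamma\sigma^2\mathbf I]\mathbf h\mathbf h^\top$. Up to $\tilde O(L^{-1/2})$, we have $\mathbf h^\top\mathbf Q\mathbf h=p$ and $\mathbf h^\top\mathbf G\mathbf Q\mathbf h=1-\zeta p$. The rank-one determinant formula and an expansion in $\mathbf D$ give

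$$L(\Psi_n-\Psi_{n-1})=\log\frac{1-\gamma p+b\zeta p}{1+b}-\sum_{j\ge2}d_j(\mathbf G\mathbf Q)_{jj}+\tilde O(L^{-1/2}).$$

The sum is $\tilde O(1)$, and by (19) its mean is $-mp+o(1)$. Hence the stopped spectral processes are tight, and every limit point solves (5) for large $|\zeta|$, up to the limiting stopping time $T'\le T$. Analytic continuation extends the equation to $\zeta>0$. In the same way, (21) with $k=3$ gives $q(t)\le q(0)\exp(3\int_0^tm)$.

By Lemma 1, every limit point satisfies

$$\frac d{dt}\int_0^{1/2}\log v\,dp\ge\frac m2-\log2-\log(1+m)\ge\frac m4-2.$$

Since $v\le1$, we get $\int_0^{T'}m\le C_T$, where $C_T$ depends only on $T$ and $\nu_0$. Choose $q_1=2q(0)e^{3C_T}$, so that $q\le q_1/2$. Then (7) gives $db/dt\ge\gamma^2-q_1b$, and so

$$b\ge\min\{b(0),\gamma^2/q_1\}=:2b_1.$$

The first two conditions in (15) thus also have vanishing probability, and $\mathbb P(\tau\le TL)\to0$.

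Finally, on large circles the right side of (5) is Lipschitz in $(p,m)$. The difference between the functions $\Psi$ of two solutions therefore obeys the integral form of (20), and the same iteration shows that it vanishes. This proves uniqueness, and hence convergence. ∎

## Appendix II: Proof of Theorem 2

Define

$$x=\log\frac vu,\qquad a=\frac{bv}{u+bv},\qquad\omega=-\frac1{\partial_px}.$$

Lemma 1 gives $0<\omega\le1/(1-\gamma)$ and $\omega(0,t)=1/(1+b)$.

A dot now denotes differentiation along a characteristic $\dot p=-a$. Because $v\le1-p$, every characteristic extends backward to time zero inside $[0,1)$, and along it $\int a\,dt\le1$. Equation (6) and its $p$-derivative become

$$\dot x=m-\frac\gamma u,\qquad\dot\omega=a(1-a)-\frac{\gamma^2\omega^2}{u^2}. \tag{22}$$

### A. A Preliminary Bound

Let $Z=[u^3-(1-\gamma)^3]/(3\gamma)-u^2\omega$. From (22),

$$\dot Z=(ua-\gamma\omega)^2\ge\gamma^2\omega^2-\frac{2a}{1-\gamma}.$$

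If $Z(p,t)\le-\epsilon$, then $Z\le-\epsilon$, and hence $\omega\ge\epsilon$, along the whole backward characteristic. Integration gives $\gamma^2\epsilon^2t\le3/(1-\gamma)$. Thus $Z\ge-o(1)$ uniformly in $p$, and for all large $t$,

$$3\gamma\omega\le u. \tag{23}$$

At $p=0$ we also obtain $\liminf(1+b)\ge(1-\gamma+\gamma^2/3)^{-1}>1+\gamma$. Therefore $m_-:=\liminf m(t)>2\gamma$, where for the moment $m_-$ may be infinite.

### B. Comparison With a Stationary Profile

Fix $M\in(2\gamma,m_-)$ and $B=M-\gamma$. Consider times $t\ge t_M$, after which $m\ge M$ and (23) hold. Put

$$A=\frac{Bv}{u+Bv},\qquad g=M-\frac\gamma u,\qquad F=Mp+\log(u+Bv),\qquad\Delta=A-g\omega.$$

On the profile $v_M$ we would have $F=\log(1+B)$ and $\Delta=0$. In general $a\ge A$, $g\le B$, and

$$m-M=\frac{B(a-A)}{A(1-a)},\qquad\dot A=A(1-A)\Big(m-\frac\gamma u\Big),\qquad\dot g=\frac{\gamma^2a}{u^2}.$$

Together with (22), these identities give

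$$\dot F=(a-A)\Big(\frac B{1-a}-g\Big)\ge0, \tag{24}$$

$$\dot\Delta=-\frac{\gamma^2\omega}{u^2}\Delta+(a-A)\Big[B\frac{1-A}{1-a}-g(1-a-A)-\frac{\gamma^2\omega}{u^2}\Big].$$

Suppose $g\ge0$. Using $B-g=\gamma^2p/u$ and $a\ge A=\Delta+g\omega$, we bound the bracket from below by

$$B\frac{a-A}{1-a}+2g\Delta+\frac{\omega}{u^2}\Big\{\frac{\gamma^2pu}\omega+2(ug)^2-\gamma^2\Big\}.$$

Set $z=3\gamma p$. Then $pu/\omega\ge z$ by (23), and $ug\ge\gamma(1-2z/3)$ because $M>2\gamma$. For $z\le3/2$, the expression in braces is at least

$$\gamma^2\big(1-\tfrac53z+\tfrac89z^2\big)\ge\tfrac7{32}\gamma^2.$$

For $z>3/2$, it is at least $\gamma^2/2$. Moreover, (24) implies

$$\dot F\le\frac{B(a-A)}{1-A}\Big(1+\frac{a-A}{1-a}\Big),$$

and both $1/(1-A)$ and $\omega$ are bounded. Hence, wherever $g\ge0$,

$$\dot\Delta\ge\Big[2g(a-A)-\frac{\gamma^2\omega}{u^2}\Big]\Delta+c\,\omega\dot F, \tag{25}$$

with $c>0$ uniform for bounded $M$.

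Where $\Delta<0$, necessarily $g>0$ and $\omega\ge|\Delta|/B$, so

$$\frac d{dt}|\Delta|\le2Ba|\Delta|-\frac{\gamma^2}B|\Delta|^2.$$

A negative value therefore cannot emerge from zero. Integrating from $t_M$ and using $\int a\le1$, we obtain

$$\Delta(p,t)\ge-\frac{Be^{2B}}{\gamma^2(t-t_M)}. \tag{26}$$

### C. Proof That $m_-\ge m_\star$

Suppose that $m_-<m_\star$. By Lemma 2, there is $\epsilon>0$ such that $v_M\ge2\epsilon$ on $[0,1]$ for all $M$ near $m_-$. For small $\delta>0$, take $M=m_--\delta/2$ and an arbitrarily large $t$ with $m(t)\le M+\delta$. Then

$$\Delta(0,t)=\frac B{1+B}-\frac B{1+b}\le\delta.$$

Follow the characteristic backward from $(0,t)$. While $v\ge\epsilon$, we have $a\ge A\ge c_0:=\gamma\epsilon/(1+\gamma\epsilon)$. It therefore first reaches $v=\epsilon$ at some time $t'\ge t-1/c_0$. If $t$ is large, (26) gives $\Delta\ge-\delta$ on $[t',t]$.

As long as $\Delta\le c_0/2$, we have $g>0$ and $\omega\ge c_0/(2B)$. Then (25) gives $\dot\Delta\ge-C|\Delta|+c'\dot F$, with constants independent of $\delta$. For small $\delta$, Gronwall's inequality run backward shows that $|\Delta|=O(\delta)$ throughout $[t',t]$. Integrating once more gives $F(t)-F(t')=O(\delta)$.

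On the other hand, $F(t)=\log(1+B)$, which equals $Mp+\log(u+Bv_M(p))$ for every $p$. Evaluating this at the position reached at time $t'$ gives

$$F(t)-F(t')=\log\frac{u+Bv_M}{u+B\epsilon}\ge\log\frac{1+2\gamma\epsilon}{1+\gamma\epsilon}.$$

For small $\delta$ this is a contradiction.

### D. Convergence of the Spectrum

Fix $M\in(2\gamma,m_-)$ and $0<p_1<p_M$. On $[0,p_1]$ we have $\dot x\ge g>0$, so $A$ increases along characteristics. Every forward characteristic in this interval thus reaches $p=0$, where $F=\log(1+B)$.

A characteristic that stays in $[0,p_1]$ from time $t_M$ onward has speed at least $A(p_1,t_M)>0$. For large $t$, every backward characteristic from $[0,p_1]$ must therefore reach $p_1$ at a time later than $t_M$. By (24),

$$Mp_1+\log(1-\gamma p_1)\le F(p,t)\le\log(1+B),\qquad0\le p\le p_1. \tag{27}$$

Letting $p_1\uparrow p_M$ gives (9), so $M\le m_\star$. Hence $m_-=m_\star$.

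As $M\uparrow m_\star$ and $p_1\uparrow\rho_\star$, the two bounds in (27) approach the same value. Thus $v(p,t)\to v_{m_\star}(p)$ for $p<\rho_\star$. By monotonicity, $v(p,t)\to0$ for $p\ge\rho_\star$.

The function $v_{m_\star}(p)/p$ maps $(0,\rho_\star)$ bijectively onto $(0,\infty)$. Inverting, we see that $p(\zeta,t)$ converges for every $\zeta>0$. The laws $\nu_t$ have mean one and are therefore tight, so they converge to a law satisfying (11). Expansion at $p=0$ shows that $\nu_\star$ has mean one and variance $m_\star$.

### E. Convergence of the Error

Fix $\delta,\epsilon>0$. By weak convergence and equality of the means, there is $\Lambda$ such that for large $t$,

$$\int_{\lambda>\Lambda}\lambda\,d\nu_t\le\epsilon,\qquad\int_{\lambda\le\Lambda}\lambda^2d\nu_t\le1+m_\star+\delta/2.$$

If $m\ge m_\star+\delta$, then $\int_{\lambda>\Lambda}\lambda^2d\nu_t\ge c_\delta(1+m)$, with $c_\delta>0$ independent of $\epsilon$. The Cauchy–Schwarz inequality gives $q\ge c_\delta^2(1+m)^2/\epsilon$. For small $\epsilon$, (7) and $b>\gamma$ then imply $dm/dt\le-1$. Hence $\limsup m\le m_\star+\delta$ for every $\delta$, and $m\to m_\star$. ∎

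## Appendix III: Proof of Theorem 3

Letting $\zeta\downarrow0$ in (11) gives $\nu_\star(\{0\})=1-\rho_\star$. The threshold follows from Lemma 2.

For $\rho_\star<p_1<p_2<1$, (6) and Appendix II give

$$\frac d{dt}\int_{p_1}^{p_2}\log v\,dp=m(p_2-p_1)+\Big[\log(u+bv)\Big]_{p_1}^{p_2}\longrightarrow\int_{p_1}^{p_2}\Big(m_\star-\frac\gamma u\Big)dp.$$

Since $v$ is monotone in $p$, it follows that $t^{-1}\log v(p,t)\to m_\star-\gamma/u$ for $p>\rho_\star$. For $p<\rho_\star$ the limit is zero. Inverting $\zeta=v/p$, we obtain

$$p(e^{-\kappa t},t)\longrightarrow\min\Big\{1,\;\frac1\gamma-\frac1{m_\star+\kappa}\Big\}.$$

The function $\lambda/(\lambda+e^{-\kappa t})$ is within $e^{-\epsilon t}$ of zero for $\lambda\le e^{-(\kappa+\epsilon)t}$, and within $e^{-\epsilon t}$ of one for $\lambda\ge e^{-(\kappa-\epsilon)t}$. Continuity of the limit in $\kappa$ proves (13).

If $\gamma<\gamma_{\rm c}$, the proof of Lemma 2 gives $m_\star>\gamma/(1-\gamma)$, so

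$$v_{m_\star}'(1)=-\frac{(1-\gamma)m_\star-\gamma}{m_\star-\gamma}<0.$$

The inverse function $p(\zeta)$ therefore extends analytically across $\zeta=0$, with real values on the real axis. So does $(1-p(\zeta))/\zeta=\int(\lambda+\zeta)^{-1}d\nu_\star$. By Stieltjes inversion, $\nu_\star$ has no mass near zero. The value of this last function at $\zeta=0$ is $-1/v_{m_\star}'(1)$, which is (14). ∎
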